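# How Stable Is Decomposability? Sharp Bounds for Value Decomposition in Cooperative Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Value decomposition methods represent a team's Q-function as a sum of per-agent terms. Dou, Kuba and Yang (2022) showed that every Bellman backup has this form exactly when the game is *decomposable*, meaning that its reward and transition kernel are themselves such sums. We determine how far this characterization survives approximation. Suppose that all normalized backups in an $N$-agent game are within $\delta$ of additive functions. The largest possible total variation distance from a decomposable game is then, up to absolute constants,

$$\delta^{1/N}\Big(\frac1N+\frac{N}{N+\log(1/\delta)}\Big)$$

for all $N\ge2$ and $\delta\le1$. In particular, some games have $\delta=e^{-\Omega(N)}$ and distance almost $1/2$. When local state and action spaces have bounded size and $\delta=e^{-L}$ with $1\le L\le cN$, the sharp order is $\min\{1,\sqrt{\log(N/L)/L}\}$. Thus, even with two states and two actions per agent, backups can be additive up to a polynomially small error in a game that is far from every decomposable one.

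## 1 Introduction

The joint action space of a cooperative Markov game grows exponentially with the number of agents. Value-Decomposition Networks (VDN; Sunehag et al., 2017) avoid searching it by fitting a critic of the form $\sum_iQ_i(s^i,a^i)$. Wang et al. (2021) studied this method as a fitted Q-iteration and showed that it can diverge, because a Bellman backup need not be additive.

Dou, Kuba and Yang (2022, Proposition 3.1) identified the games in which the backup of *every* critic is additive: they are the games with additive rewards and additive transitions. They acknowledge that such games may be rare, and propose them as approximations to realistic ones. This calls for a quantitative version of their proposition. If all backups are nearly additive, must a decomposable game be nearby?

Earlier work, to our knowledge, does not answer this question. Park, Zhang and Ozdaglar (2023) give a related exact characterization for networked zero-sum games, and describe additive transitions as mixtures of single-controller transitions. Chen and Peng (2025) bound the decomposition error of a fixed policy by the distance of its transition matrix from a different class, spanned by tensor products. Jin et al. (2020) analyze MDPs whose kernel is close to a *signed* kernel that is linear in given features. The difficulty in our question is to replace a signed kernel by a Markov one without changing the features. The question resembles the stability theorem for Boolean dictatorships of Friedgut, Kalai and Naor (2002), but here there is no dimension-free stability.

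We give matching upper and lower bounds in two settings. With no restriction on the local spaces, the characterization is Hölder stable with exponent exactly $1/N$. The extremal games have random multilinear forms over $\mathbb F_2$ as their states. In these games, value decomposition can be exponentially accurate while every decomposable model is wrong by a constant. With local spaces of bounded size, the distance is only logarithmically small until the error in the backups becomes exponentially small in $N$.

## 2 Preliminaries & Background

Subsection 2.1 fixes notation for games, and Subsection 2.2 recalls decomposability and the fitted iteration.

### 2.1 Multi-Agent Markov Games

There are $N\ge2$ agents with finite local state and action spaces $\mathcal S^{(i)}$ and $\mathcal A^{(i)}$. Put

$$X_i=\mathcal S^{(i)}\times\mathcal A^{(i)},\qquad X=\prod_iX_i,\qquad Z=\prod_i\mathcal S^{(i)}.$$

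A *kernel* is a family $(A_x)_{x\in X}$ of signed measures on $Z$. It is *Markov* if each $A_x$ is a probability measure. A game has a Markov kernel $P$, a reward $R:X\to\mathbb R$ and a discount factor $\gamma\in(0,1)$. Its Bellman operator is $TQ=R+\gamma PV$, where $V(s)=\max_aQ(s,a)$.

We write $y_\pm=\max\{\pm y,0\}$. For signed measures of equal total mass,

$$\mathrm{TV}(\mu,\nu)=\tfrac12\|\mu-\nu\|_1=\|(\mu-\nu)_+\|_1=\max_{0\le V\le1}(\mu-\nu)V.$$

### 2.2 Decomposable Games and MA-FQI

Let $\mathrm{Add}$ be the space of functions $\sum_if_i(x_i)$. A kernel is *additive* if $x\mapsto A_x(z)$ lies in $\mathrm{Add}$ for every $z$. It is *decomposable* if it is both additive and Markov.

A nonnegative additive function is a sum of nonnegative local terms, as one sees by subtracting the minimum of each term. Every decomposable kernel therefore has the form

$$K_x(z)=\sum_iG_i(z\mid x_i),\qquad G_i\ge0. \tag{1}$$

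Given unlimited data from a fully supported product distribution $\sigma$ on $X$, multi-agent fitted Q-iteration (MA-FQI) is the recursion $Q_{n+1}=\Pi TQ_n$. Here $\Pi$ is the $L_2(\sigma)$ projection onto $\mathrm{Add}$, which is (Dou et al., 2022, Appendix D.2)

$$\Pi f=\sum_i\mathbb E_\sigma[f\mid x_i]-(N-1)\mathbb E_\sigma f. \tag{2}$$

## 3 Approximately Decomposable Games

The reward is the backup of the zero critic, so nearly additive backups trivially force a nearly additive reward. We therefore assume $R\in\mathrm{Add}$ and study the transitions.

**Definition 3.1 (Defect and Distance).** For a Markov kernel $P$, let

$$\mathrm{def}(P)=\max_{V:Z\to[0,1]}\ \min_{g\in\mathrm{Add}}\|PV-g\|_\infty,\qquad \mathrm{dist}(P)=\min_{K\text{ decomposable}}\ \max_x\mathrm{TV}(P_x,K_x).$$

Let $\omega_N(\delta)$ be the supremum of $\mathrm{dist}(P)$ over $N$-agent games with $\mathrm{def}(P)\le\delta$. Let $\omega_{N,m}(\delta)$ be the same supremum restricted to games with $|X_i|\le m$ for all $i$.

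The largest distance of $TQ$ from $\mathrm{Add}$, over all critics $0\le Q\le1$, equals $\gamma\,\mathrm{def}(P)$. The characterization of Dou et al. thus says that $\omega_N(0)=0$. The following proposition reduces the study of $\omega_N$ to a question about positivity.

**Proposition 3.1.** Let $P$ be a Markov kernel.

1. If $A$ is additive and $A_x(Z)=1$ for all $x$, then $\mathrm{def}(P)\le\max_x\mathrm{TV}(P_x,A_x)$.
2. If $\mathrm{def}(P)\le\delta$, there is such an $A$ with $\|(A_x)_-\|_1\le\mathrm{TV}(P_x,A_x)\le\eta:=2N\delta$ for all $x$.
3. If, in addition, a nonnegative additive kernel $G$ satisfies $\|A_x-G_x\|_1\le w$ for all $x$, then $\mathrm{dist}(P)\le\eta+2w$.

The proof is in Appendix A. Each $A_x$ has little negative mass, but the location of that mass depends on $x$, and a single additive correction must remove it for all $x$.

## 4 Stability Analysis in General Games

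The upper bound rests on a scalar inequality. If a sum of independent variables has a small negative part, its terms can be cheaply raised until the sum is always nonnegative.

**Lemma 4.1.** Let $Y_1,\dots,Y_N$ be independent and finitely valued, with sum $Y$. There are numbers $c_i$ with $\sum_ic_i=0$ such that, for every $\beta\in(0,1)$,

$$\sum_i\mathbb E(c_i-Y_i)_+\le\beta\Big(\frac1{\log(1/\beta)}+\frac2N\Big)\mathbb EY_++N\beta^{1-N}\,\mathbb EY_-.$$

For the lower bound, the team must produce a multilinear form that does not vanish at a given point. Each agent knows all arguments of that point but one, as in the number-on-the-forehead model of Chandra, Furst and Lipton (1983).

**Definition 4.1 (Tensor Game).** Fix an integer $r\ge2$. Put $t=2^{-r}$ and $U=\mathbb F_2^r\setminus\{0\}$, and fix a real $k\in(Nt,N]$.

The local state of agent 1 is an $N$-linear form $z:(\mathbb F_2^r)^N\to\mathbb F_2$. Every other agent has a single state. An action of agent $i$ is a tuple $a_i=(u^i_j)_{j\ne i}\in U^{N-1}$. Its *slice* is the linear functional

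$$v\mapsto z(u^i_1,\dots,u^i_{i-1},v,u^i_{i+1},\dots,u^i_N).$$

Let $J(z,a)$ be the number of agents whose slice is identically zero. The transition kernel $P$ ignores the current state and is given by

$$A_a(z)=\frac{k-J(z,a)}{(k-Nt)|Z|},\qquad P_a=\frac{(A_a)_+}{\|(A_a)_+\|_1}.$$

For uniform $z$, each slice is a uniform linear functional, so $\mathbb EJ=Nt$. Hence $A$ is additive with total mass one. Since $(P_a-A_a)_+=(A_a)_-$, Proposition 3.1 gives

$$\mathrm{def}(P)\le\max_a\mathrm{TV}(P_a,A_a)=\zeta:=\max_a\frac{\mathbb E_z(J(z,a)-k)_+}{k-Nt}. \tag{3}$$

The next lemma shows that no joint action makes many slices likely to vanish together.

**Lemma 4.2.** For every joint action and every $I\subseteq[N]$, the probability over uniform $z$ that all slices in $I$ vanish is at most $(2t)^{|I|}$.

For $u\in U^N$, let $a(u)$ be the joint action in which agent $i$ plays $(u_j)_{j\ne i}$, and let $E_u=\{z:z(u)=1\}$. We use the relation between the values of a form and its vanishing slices that underlies analytic rank (Gowers and Wolf, 2011).

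**Lemma 4.3.** For every $u$, we have $P_{a(u)}(E_u)\ge\frac{k}{2(k-Nt)}-\zeta$. For every decomposable $K$, every fixed current state and uniform $u$, we have $\mathbb E_uK_{a(u)}(E_u)\le\frac1{2(1-t)}$. Consequently,

$$\mathrm{dist}(P)\ge\frac{t(N-k)}{2(1-t)(k-Nt)}-\zeta.$$

These lemmas determine $\omega_N$ over the whole parameter range.

**Theorem 4.1 (Main Theorem 1: General Local Spaces).** There are absolute constants $c,C>0$ such that, for all $N\ge2$ and $0<\delta\le1$,

$$c\le\frac{\omega_N(\delta)}{\delta^{1/N}\Big(\dfrac1N+\dfrac N{N+\log(1/\delta)}\Big)}\le C.$$

Moreover, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\omega_N(e^{-c_\varepsilon N})\ge\frac12-\varepsilon$ for all large $N$.

Already for two agents, $\omega_2(\delta)$ has order $\sqrt\delta$, so no linear bound holds. For growing teams, $\omega_N(\delta_N)\to0$ if and only if $\delta_N^{1/N}\to0$. The lower bounds also hold for the local state spaces $[0,1]^d$ of Dou et al. One represents each state by a cell, and notes that mapping next states to their cells preserves decomposability and does not increase total variation.

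The separation also affects control. Since the tensor game ignores the current state, we compare it with models that do the same.

**Corollary 4.1.** Fix $\gamma\in(0,1)$. For all large $N$, the tensor game with $r=7$ and $k=(2t+t^2)N$ has the following properties.

1. For every additive reward with $|R|\le2$, MA-FQI satisfies $\limsup_n\|Q_n-Q^*\|_\infty\le e^{-\Omega(N)}$.
2. For every state-independent decomposable kernel $K$, there is an additive reward with $|R|\le2$ for which the unique optimal policy under $K$ loses at least $\frac{\gamma}{5(1-\gamma)}$ in the true game, from every state.

The proofs for this section are in Appendix B.

## 5 Stability Analysis in Games with Small Local Spaces

The tensor game has very large local spaces. Bounding their size improves stability, but only slightly until $\delta$ is exponentially small.

**Lemma 5.1.** For $m\ge2$ and $1\le L\le N$,

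$$\omega_{N,m}(e^{-L})\le23\,m\sqrt{\frac{\log(20mN/L)}{L}}.$$

Also, $\omega_{N,m}(\delta)\le6Nm^N\delta$ for every $\delta\ge0$.

For the matching example, we give each agent a random codeword. Its influence on the next state is a low-degree truncation of a likelihood ratio, a device borrowed from pseudo-calibration (Barak et al., 2016).

**Lemma 5.2.** There is an absolute constant $\kappa$ with the following property. For all integers $q\ge2$, $D\ge1$ and $N\ge q\kappa^{5D}$, some game with two states and two actions per agent has

$$\mathrm{def}(P)\le e^{-qD},\qquad \mathrm{dist}(P)\ge\frac1{700\sqrt q}.$$

**Theorem 5.1 (Main Theorem 2: Bounded Local Spaces).** There are an absolute constant $c>0$ and constants $C_m$ such that, for $m\ge4$ and $1\le L\le cN$,

$$c\min\Big\{1,\sqrt{\frac{\log(N/L)}L}\Big\}\le\omega_{N,m}(e^{-L})\le C_m\min\Big\{1,\sqrt{\frac{\log(N/L)}L}\Big\}.$$

The proofs are in Appendix C. For fixed $m\ge4$, the theorem shows that $\omega_{N,m}(\delta_N)\to0$ if and only if $\delta_N$ decays faster than every power of $N$. Taking $L=cN$ and using Lemma 5.1 also shows that the best constant $\Lambda$ in the inequality $\mathrm{dist}\le\Lambda\cdot\mathrm{def}$ is $e^{\Theta(N)}$.

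## 6 Conclusion

We found the sharp quantitative form of the characterization of decomposable games, both for general local spaces and for bounded ones. Nearly additive backups always yield a nearby additive signed kernel. They yield a nearby decomposable game only when the defect is superexponentially small in $N$, or superpolynomially small for bounded local spaces. Accurate value decomposition, even for all critics, is therefore weak evidence that an accurate decomposable model exists.

Two questions remain open here. We have not determined the optimal dependence of $C_m$ on $m$. Our distance is also a worst case over state-action pairs, and its average under a product sampling distribution may be smaller.

## References

- B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *FOCS*, 2016.
- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
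- A. Chandra, M. Furst and R. Lipton. Multi-party protocols. *STOC*, 1983.
- S. Chen and T. Peng. Multi-agent Markov entanglement. arXiv:2506.02385, 2025.
- Z. Dou, J. G. Kuba and Y. Yang. Understanding value decomposition algorithms in deep cooperative multi-agent reinforcement learning. arXiv, 2022.
- E. Friedgut, G. Kalai and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.*, 2002.
- E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.*, 1989.
- W. T. Gowers and J. Wolf. Linear forms and higher-degree uniformity for functions on $\mathbb F_p^n$. *GAFA*, 2011.
- C. Jin, Z. Yang, Z. Wang and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM J. Comput.*, 1997.
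- C. Park, K. Zhang and A. Ozdaglar. Multi-player zero-sum Markov games with networked separable interactions. arXiv:2307.09470, 2023.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning. arXiv:1706.05296, 2017.
- J. Wang, Z. Ren, B. Han, J. Ye and C. Zhang. Towards understanding cooperative multi-agent Q-learning with value factorization. *NeurIPS*, 2021.

## Appendix A: Proof of Proposition 3.1

Part 1 holds because $AV\in\mathrm{Add}$ and $|(P_x-A_x)V|\le\mathrm{TV}(P_x,A_x)$ for $0\le V\le1$.

For part 2, fix $o\in X$ and set

$$A_x=\sum_iP_{(x_i,o_{-i})}-(N-1)P_o.$$

This kernel is additive and has total mass one. The functional

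$$f\mapsto f(x)+(N-1)f(o)-\sum_if(x_i,o_{-i})$$

vanishes on $\mathrm{Add}$ and has norm at most $2N$. Applying it to $PV$ gives $\mathrm{TV}(P_x,A_x)\le2N\delta$. Since $P_x\ge0$, we also have $(A_x)_-\le(P_x-A_x)_+$.

For part 3, note that $G_x(Z)\le1+w$. For any fixed probability measure $\nu$, the kernel

$$K_x=\frac{G_x}{1+w}+\Big(1-\frac{G_x(Z)}{1+w}\Big)\nu$$

is therefore decomposable. Pointwise, $(P_x-K_x)_+\le(P_x-G_x)_++wP_x$. The right side has mass at most $\eta+2w$. ∎

The remaining appendices use the minimax theorem of Sion (1958): for a continuous convex-concave function on a product of convex sets, one of which is compact, the infimum and supremum can be exchanged.

## Appendix B: Proofs of Lemmas and Theorems in Section 4

### B.1 Proof of Lemma 4.1

If $\sum_i\min Y_i\ge0$, choose $c_i\le\min Y_i$ with sum zero. The left side then vanishes.

Otherwise write $Y_i=q_i(\xi_i)$, where the $\xi_i$ are independent and uniform on $(0,1]$ and $q_i$ is the left-continuous quantile function. Let $p\in(0,1]$ be the largest number with $\sum_iq_i(p)\le0$. With the convention $q_i(1+)=\infty$, we can choose $c_i\in[q_i(p),q_i(p+)]$ with sum zero.

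Replace $Y_i$ by $Y_i-c_i$, which leaves $Y$ unchanged. Now $Y_i\le0$ on $\{\xi_i\le p\}$ and $Y_i\ge0$ elsewhere. We must bound $W=\sum_i\mathbb E(Y_i)_-$.

For a set $I$ of $j\ge1$ indices, independence gives

$$\mathbb EY_-\ge-\mathbb E\big[Y\,\mathbf 1\{\xi_i\le p\text{ for all }i\in I\}\big]=p^{j-1}\sum_{i\in I}\mathbb E(Y_i)_--p^j\sum_{i\notin I}\mathbb EY_i.$$

Averaging over all such $I$ and using $\mathbb EY\le\mathbb EY_+$, we get

$$W\le\frac{N-j}{j}\,p\,\mathbb EY_++\frac Nj\,p^{1-j}\,\mathbb EY_-. \tag{4}$$

If $p\ge\beta$, take $j=N$. Otherwise write $p=\beta^\alpha$ with $\alpha>1$, and take $j=1+\lfloor(N-1)/\alpha\rfloor$. Then $p^{1-j}\le\beta^{1-N}$, and

$$\frac{N-j}{j}\le\frac{N\alpha}{N-1}-1\le2(\alpha-1)+\frac2N.$$

Since $(\alpha-1)\beta^{\alpha-1}\le1/(e\log(1/\beta))$, inequality (4) proves the lemma. ∎

### B.2 Proof of Lemma 4.2

Regard $z$ as a linear functional on $(\mathbb F_2^r)^{\otimes N}$. The slice of agent $i$ vanishes exactly when $z$ annihilates

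$$W_i=u^i_1\otimes\cdots\otimes u^i_{i-1}\otimes\mathbb F_2^r\otimes u^i_{i+1}\otimes\cdots\otimes u^i_N.$$

The probability in question is thus $2^{-d}$, where $d=\dim\sum_{i\in I}W_i$. It suffices to show $d\ge(r-1)|I|$.

Dimensions do not change when we extend scalars to an infinite field. Over that field, choose for each slot $j$ a linear functional $\lambda_j$ that is nonzero on all the finitely many vectors $u^i_j$, $i\ne j$. Let $W_i'\subset W_i$ be the subspace obtained by restricting slot $i$ to $\ker\lambda_i$. It has dimension $r-1$.

Consider the map that applies $\lambda_j$ in every slot $j\ne i$. It is injective on $W_i'$ and annihilates $W_l'$ for all $l\ne i$. The sum of the $W_i'$ is therefore direct, which gives the bound on $d$. ∎

### B.3 Proof of Lemma 4.3

The set $E_u$ contains half of all forms. If $z\in E_u$, the slice of agent $i$ under $a(u)$ equals one at $u_i$, so $J(z,a(u))=0$. Hence $A_{a(u)}(E_u)=k/(2(k-Nt))$, and (3) gives the first claim.

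Write $K$ as in (1), with the current state fixed. The term $G_i$ does not depend on $u_i$. For fixed $z$ and $u_{-i}$, the equation $z(u)=1$ holds for at most $2^{r-1}$ of the $2^r-1$ values of $u_i$. Therefore

$$\mathbb E_uK_{a(u)}(E_u)\le\frac1{2(1-t)}\,\mathbb E_u\sum_{i,z}G_i(z\mid a_i(u))=\frac1{2(1-t)}.$$

Subtracting the two bounds gives the last claim. ∎

### B.4 Proof of Theorem 4.1

Put $\theta=\delta^{1/N}$. The claimed order is $\theta\big(\frac1N+\frac1{1+\log(1/\theta)}\big)$.

**Step 1 (Upper bound).** Since $\mathrm{dist}\le1$, we may assume $\theta\le2^{-8}$. Take $A$ and $\eta=2N\delta$ from Proposition 3.1, and write $A_x(z)=\sum_iF_i(z\mid x_i)$. For distributions $\sigma_i$ on $X_i$, and arrays $c$ with $\sum_ic_i(z)=0$ for every $z$, set

$$H(c,\sigma)=\sum_{i,z}\mathbb E_{x_i\sim\sigma_i}\big(c_i(z)-F_i(z\mid x_i)\big)_+.$$

Fix $\sigma$ and apply Lemma 4.1 for each $z$, with independent $x_i\sim\sigma_i$ and $\beta=16\theta$. Since $\|(A_x)_-\|_1\le\eta$ and $\|(A_x)_+\|_1\le1+\eta$, summing over $z$ yields

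$$\inf_cH(c,\sigma)\le w:=\beta\Big(\frac1{\log(1/\beta)}+\frac2N\Big)(1+\eta)+N\beta^{1-N}\eta.$$

The function $H$ is convex in $c$ and affine in $(\sigma_1,\dots,\sigma_N)$. By the minimax theorem, for every $w'>w$ a single $c$ satisfies $H(c,\sigma)\le w'$ for all $\sigma$. Define the nonnegative additive kernel

$$G_x(z)=\sum_i\big(F_i(z\mid x_i)-c_i(z)\big)_+.$$

Then $G_x(z)-A_x(z)=\sum_i(c_i(z)-F_i(z\mid x_i))_+$. Taking the $\sigma_i$ to be point masses shows that $\|G_x-A_x\|_1\le w'$ for every $x$. Letting $w'\downarrow w$ in Proposition 3.1 gives $\mathrm{dist}(P)\le\eta+2w$.

For $N\ge2$ we have $2N^3\le16^{N-1}$, so

$$\eta\le N\beta^{1-N}\eta=2N^2\,16^{1-N}\theta\le\theta/N.$$

Also $\beta\le\sqrt\theta$. It follows that

$$\mathrm{dist}(P)\le\frac{128\,\theta}{\log(1/\theta)}+\frac{131\,\theta}{N}.$$

**Step 2 (Lower bound).** Choose $r$ so that $\theta/512<t\le\theta/256$. Then $8\le r<9+\log_2(1/\theta)$. Put $h=\lceil N/r\rceil\le N/2$ and $k=N-h$, so that $N/4\le k-Nt\le N$.

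Lemma 4.2, a union bound and the inequality $r(h-1)\le N$ give

$$\mathbb E(J-k)_+\le h\Pr(J\ge N-h+1)\le h\,2^N(2t)^{N-h+1}\le h(8t)^N.$$

By (3), $\mathrm{def}(P)\le2(8t)^N\le\delta$. Moreover $(8t)^N\le64t^2\le t/4$, so Lemma 4.3 yields

$$\mathrm{dist}(P)\ge\frac{th/2-th/4}{k-Nt}\ge\frac t4\max\Big\{\frac1N,\frac1r\Big\}.$$

This has the claimed order.

**Step 3 (Distance near one half).** Fix $r\ge2$ and let $k=(2t+t^2)N$. For $\lambda\ge0$, expanding the product and using Lemma 4.2 gives

$$\mathbb E(1+\lambda)^J\le\sum_{I\subseteq[N]}(2t\lambda)^{|I|}=(1+2t\lambda)^N.$$

The right side is the generating function of $\mathrm{Bin}(N,2t)$. As in Panconesi and Srinivasan (1997), the Chernoff–Hoeffding bound therefore applies to $J$, and $\Pr(J\ge k)\le e^{-2t^4N}$. Hence

$$\zeta\le t^{-1}e^{-2t^4N}. \tag{5}$$

We have $\frac{k}{2(k-Nt)}=\frac{2+t}{2(1+t)}\ge1-\frac t2$ and $\frac1{2(1-t)}\le\frac12+t$. Once $N$ is large enough that $\zeta\le t/2$, Lemma 4.3 gives

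$$P_{a(u)}(E_u)\ge1-t,\qquad\mathrm{dist}(P)\ge\tfrac12-2t. \tag{6}$$

Choosing $t\le\varepsilon/2$ finishes the proof. ∎

### B.5 Proof of Corollary 4.1

**Part 1.** By (2), $\mathrm{Id}-\Pi$ vanishes on $\mathrm{Add}$ and has norm at most $2N$ on $\ell_\infty$. By (3), $TQ$ is within $2\zeta\|Q\|_\infty$ of $\mathrm{Add}$. The error $e_n=\|Q_n-Q^*\|_\infty$ thus satisfies

$$e_{n+1}\le\gamma e_n+4N\zeta\Big(e_n+\frac2{1-\gamma}\Big).$$

When $8N\zeta\le1-\gamma$, this gives $\limsup_ne_n\le16N\zeta/(1-\gamma)^2$. Now apply (5).

**Part 2.** Put $\Delta_a=P_a-K_a$. By (6), some joint action $a^\circ$ has $\|(\Delta_{a^\circ})_+\|_1\ge\frac12-2t$. Every form vanishes at a fraction at least $\frac12-t$ of the points of $U^N$. By averaging, there is a $u$ for which the set $F=\{z:\Delta_{a^\circ}(z)>0,\ z(u)=0\}$ satisfies

$$\Delta_{a^\circ}(F)\ge\tfrac14-\tfrac32t.$$

Since $F$ is disjoint from $E_u$, (6) also gives $\Delta_{a(u)}(F)\le t$. Consider the reward

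$$R(s,a)=\mathbf 1_F(s)-\gamma K_a(F)+\gamma t\,b(a),\qquad b(a)=\tfrac1N\big|\{i:a_i=a_i(u)\}\big|.$$

It is additive, because the state belongs to agent 1, and $|R|\le2$.

Under $K$, the first two terms telescope, and a policy that plays $a^{(0)},a^{(1)},\dots$ has return $\mathbf 1_F(s_0)+\gamma t\,\mathbb E\sum_n\gamma^nb(a^{(n)})$. The unique optimal policy always plays $a(u)$. Under $P$, the return is

$$\mathbf 1_F(s_0)+\gamma\,\mathbb E\sum_n\gamma^n\big[\Delta_{a^{(n)}}(F)+t\,b(a^{(n)})\big].$$

Always playing $a^\circ$ beats always playing $a(u)$ by at least $\frac\gamma{1-\gamma}\big(\frac14-\frac72t\big)$. For $t=2^{-7}$, this exceeds $\frac{\gamma}{5(1-\gamma)}$. ∎

## Appendix C: Proofs of Lemmas and Theorems in Section 5

### C.1 Proof of Lemma 5.1

Take $A$ and $\eta=2N\delta$ from Proposition 3.1, and write $f_z(x)=A_x(z)$. The kernel $G_x(z)=f_z(x)+\max_{x'}f_z(x')_-$ is nonnegative and additive, and $\|G_x-A_x\|_1\le m^N\eta$. This proves the second claim.

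For the first claim, let $\delta=e^{-L}$, $k=L/5$ and $\lambda=\sqrt{2\log(20mN/L)}$. We show that $\mathrm{dist}(P)\le7m\lambda/\sqrt k$, which suffices because $7\sqrt{10}<23$. This is trivial unless $\lambda^2\le k$, which we now assume. The assumption implies $2N\le(L/10)e^{L/10}\le e^{L/5}$, so $\eta\le e^{-4k}$.

**Step 1 (Duality).** Fix any distribution $\sigma$ on $X$, not necessarily a product, and work in $L_2(\sigma)$. Let $h_{i,y}=\mathbf 1\{x_i=y\}$. These indicators generate the cone of nonnegative additive functions. Let $d_z$ be the $L_1(\sigma)$ distance of $f_z$ from this cone. Linear programming duality gives a function $g_z$ with

$$|g_z|\le1,\qquad\langle g_z,h_{i,y}\rangle\ge0\ \text{ for all }i,y,\qquad d_z=-\langle g_z,f_z\rangle.$$

**Step 2 (Positive functionals).** Let $\bar f$ denote the uniform average of $f$ over $X$. For $\xi\in L_2(\sigma)$, define

$$\Lambda_\xi(f)=\langle\xi,f\rangle+m\lambda\bar f.$$

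Call $\xi$ *admissible* if $\langle\xi,h_{i,y}\rangle\ge-\lambda$ for all $i,y$. In that case the numbers $\Lambda_\xi(h_{i,y})$ are nonnegative, and for each $i$ they sum to $\Lambda_\xi(1)$. On $\mathrm{Add}$, the functional $\Lambda_\xi$ is then $\Lambda_\xi(1)$ times the expectation under a product distribution. Hence

$$\sum_z\Lambda_\xi(f_z)_-\le\eta\,\Lambda_\xi(1)\qquad\text{for admissible }\xi. \tag{7}$$

**Step 3 (Gaussian smoothing).** The witness $g_z$ depends on $z$, whereas (7) needs one functional for all $z$. We remove this dependence by adding noise. Let $\xi$ be a standard Gaussian vector in $L_2(\sigma)$. Let $B_z$ be the event that $|\langle\xi,h\rangle|\le\lambda$ for $h=g_z$ and for all $h=h_{i,y}$.

Šidák's inequality (1967) states that the Gaussian measure of an intersection of centered symmetric slabs is at least the product of their measures. We use it as in the discrepancy argument of Gluskin (1989). Each slab fails with probability at most $e^{-\lambda^2/2}=k/(4mN)$, so

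$$\Pr(B_z)\ge\Big(1-\frac k{4mN}\Big)^{mN+1}\ge e^{-k}.$$

Conditionally on $B_z$, the vector $\xi'=\xi+\sqrt k\,g_z$ is admissible, and by symmetry its mean is $\sqrt k\,g_z$. On its support, its density with respect to the standard Gaussian is

$$\frac{\exp\big(k\|g_z\|_2^2/2+\sqrt k\,\langle\xi,g_z\rangle\big)}{\Pr(B_z)}\le e^{5k/2}.$$

Therefore

$$\sqrt k\,d_z=m\lambda\bar f_z-\mathbb E[\Lambda_{\xi'}(f_z)\mid B_z]\le m\lambda\bar f_z+e^{5k/2}\,\mathbb E\big[\Lambda_\xi(f_z)_-\,\mathbf 1\{\xi\text{ admissible}\}\big].$$

Sum over $z$, using $\sum_z\bar f_z=1$, inequality (7) and $\mathbb E|\Lambda_\xi(1)|\le1+m\lambda$. The result is

$$\sqrt k\sum_zd_z\le m\lambda+e^{5k/2}\eta\,(1+m\lambda)\le3m\lambda.$$

This holds for every $\sigma$. By the minimax theorem, $\inf_G\max_x\|A_x-G_x\|_1\le3m\lambda/\sqrt k$, where $G$ ranges over nonnegative additive kernels. Since $\eta\le e^{-4k}\le m\lambda/\sqrt k$, Proposition 3.1 gives $\mathrm{dist}(P)\le7m\lambda/\sqrt k$. ∎

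### C.2 Proof of Lemma 5.2

Let $\kappa$ be a sufficiently large absolute integer, and put

$$M=\kappa qD,\qquad n=q\kappa^{5D},\qquad\rho=\frac1{e\sqrt q},\qquad\tau=\frac\rho4,\qquad B=\kappa^{3D/2}.$$

Then $N\ge n\ge\kappa B^2M$. Norms and expectations on $\{\pm1\}^M$ are uniform, $\circ$ is the coordinatewise product, and $y_S=\prod_{j\in S}y_j$.

The noise operator $\mathcal N_\rho$ multiplies $y_S$ by $\rho^{|S|}$ and does not increase the supremum norm. We use hypercontractivity (Bonami, 1970) in the form $\|\mathcal N_{1/\sqrt q}f\|_q\le\|f\|_2$ for $q\ge2$.

**Step 1 (A truncated likelihood ratio).** Let $\Phi(y)=\sum_{|S|\le D}\rho^{|S|}y_S$, and let $\Psi$ be $\Phi$ clipped to $[-B,B]$. Since $M\rho^2=\kappa D/e^2$,

$$\mathbb E\Phi^2\le\sum_{l\le D}\frac{(\kappa D/e^2)^l}{l!}\le(\kappa/e^2)^De^D\le\kappa^D.$$

Pointwise, $|\Phi-\Psi|^{4/3}\le\Phi^2B^{-2/3}$, so $\|\Phi-\Psi\|_{4/3}\le1$. Both functions are symmetric in the coordinates, and $\mathbb E[y_j\Phi]=\rho$. Hölder's inequality now gives

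$$\big|\mathbb E[y_j\Psi]-\rho\big|\le\Big\|\frac1M\sum_ly_l\Big\|_4\le\frac2{\sqrt M}. \tag{8}$$

**Step 2 (The game).** Draw independent uniform codewords $c_1,\dots,c_n\in\{\pm1\}^M$. For $z\in\{\pm1\}^M$ and $a\in\{\pm1\}^n$, set

$$W_z(a)=\frac1{4n}\sum_ia_i\,\Psi(z\circ c_i).$$

For $j\in[M]$, let $a^j=(c_{1j},\dots,c_{nj})$. Let $\mathcal H$ be the convex hull of the functions $y\mapsto\pm\Psi(z\circ y)$. We claim that the codewords can be chosen so that

$$\max_{h\in\mathcal H}\Big(\frac1n\sum_i|h(c_i)|-\mathbb E|h|\Big)\le1,\qquad\mathbb E_{z,j}\big|W_z(a^j)-\tau z_j\big|\le\frac3{\sqrt M}. \tag{9}$$

The first quantity is nonnegative because $0\in\mathcal H$. Symmetrization, the contraction lemma and Massart's lemma (see Dou et al., 2022, Appendix E) bound its expectation by

$$2B\sqrt{2\log(2^{M+1})/n}\le4/\sqrt\kappa\le\tfrac14.$$

Over the codewords, $W_z(a^j)$ has mean $z_j\mathbb E[y_j\Psi]/4$ and standard deviation at most $B/(4\sqrt n)\le1/(4\sqrt M)$. By (8), the second quantity has expectation at most $3/(4\sqrt M)$. By Markov's inequality, each condition in (9) fails with probability at most $1/4$. Fix codewords that satisfy both.

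Give every agent states and actions in $\{\pm1\}$. The next states of the first $M+1$ agents form a pair $(z,b)\in\{\pm1\}^M\times\{\pm1\}$ with law

$$P_a(z,b)=2^{-M-1}\big(1+b\,\mathrm{clip}_{[-1,1]}W_z(a)\big).$$

All other next states equal $+1$. The kernel ignores the current state and the actions of agents $i>n$.

**Step 3 (Small defect).** Fix $a$. For $h\in\mathcal H$ and $f:\{\pm1\}^M\to[-1,1]$, consider the payoff $\frac1n\sum_ia_ih(c_i)-\mathbb E[fh]$. By (9), for each $h$ the choice $f=\operatorname{sign}h$ makes it at most one. By the minimax theorem, a single $f$ does so for all $h$. Since $\mathcal H$ is symmetric,

$$\big|4W_z(a)-\mathbb E_yf(y)\Psi(z\circ y)\big|\le1\qquad\text{for all }z.$$

Replacing $\Psi$ by $\Phi$ changes the expectation by at most $\|\Phi-\Psi\|_1\le1$. Furthermore,

$$\mathbb E_yf(y)\Phi(z\circ y)=\mathcal N_\rho f(z)-\varphi(z),\qquad\varphi=\mathcal N_\rho f^{>D},$$

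where $f^{>D}$ is the part of $f$ of degree above $D$. Hence $4|W_z(a)|\le3+|\varphi(z)|$.

Hypercontractivity gives $\|\varphi\|_q\le\|\mathcal N_{1/e}f^{>D}\|_2\le e^{-D}$. Thus

$$\mathbb E_z\big(|W_z(a)|-1\big)_+\le\mathbb E(|\varphi|-1)_+\le\mathbb E|\varphi|^q\le e^{-qD}.$$

So $P_a$ is within $e^{-qD}$, in total variation, of the unclipped kernel $2^{-M-1}(1+bW_z(a))$. That kernel is additive and has total mass one. Proposition 3.1 gives $\mathrm{def}(P)\le e^{-qD}$.

**Step 4 (Counting).** Let $\mathcal V$ be the convex hull of the vectors $\pm c_i$. Call $y\in\{\pm1\}^M$ *approximable* if

$$\mathbb E_j\big|\alpha(1+v_j)-1-\tau y_j\big|\le\tau/8$$

for some $\alpha\in[0,4]$ and $v\in\mathcal V$. We show that at most a quarter of all $y$ are approximable, using Maurey's sampling argument (Pisier, 1981).

Let $\ell=\lceil(32/\tau)^2\rceil$, so that $q\le\ell\le2^{17}q$. Sampling $\ell$ vectors from a convex representation of $v$ shows that some average $\bar v$ of $\ell$ vectors $\pm c_i$ has $\mathbb E_j|v_j-\bar v_j|\le\ell^{-1/2}\le\tau/32$. For approximable $y$, it follows that

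$$\mathbb E_j\big|\alpha(1+\bar v_j)-1-\tau y_j\big|\le\tau/4.$$

With $\operatorname{sign}0=1$, the vector $y$ therefore agrees with $\operatorname{sign}(\alpha(1+\bar v)-1)$ in at least $3M/4$ coordinates.

For large $\kappa$, the number of possible $\bar v$ is at most

$$\binom{2n+\ell-1}{\ell}\le(3e\kappa^{5D})^\ell\le e^{M/16}.$$

Each $\bar v$ produces at most $M+1$ sign patterns as $\alpha$ varies. By Hoeffding's inequality, a fraction at most $e^{-M/8}$ of all $y$ agree with a given pattern in at least $3M/4$ coordinates. The approximable fraction is thus at most $(M+1)e^{-M/16}\le1/4$.

**Step 5 (Large distance).** Let $K$ be decomposable. Fix the current state and the actions of agents $i>n$, and keep only the coordinates $(z,b)$ of the next state. This preserves decomposability and does not increase the distance from $P$.

A nonnegative additive function on $\{\pm1\}^n$ has the form $\alpha+\langle\beta,a\rangle$ with $\|\beta\|_1\le\alpha$. Hence, for each $(z,b)$, there are $\alpha\ge0$ and $v\in\mathcal V$ such that

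$$2^{M+1}K_{a^j}(z,b)=\alpha(1+v_j)\qquad\text{for all }j.$$

Averaging the identity $\sum_{z,b}K_a(z,b)=1$ over uniform $a$ shows that $\alpha$ has mean one over $(z,b)$. So $\alpha\le4$ for at least three quarters of the pairs. By Step 4, at least half of the pairs have both $\alpha\le4$ and $bz$ not approximable.

Let $P^\circ_j(z,b)=2^{-M-1}(1+\tau bz_j)$. We have just shown that $\mathbb E_j\|K_{a^j}-P^\circ_j\|_1\ge\tau/16$. On the other hand, clipping does not increase the distance to $\tau z_j$, so for large $\kappa$, (9) gives

$$\mathbb E_j\|P_{a^j}-P^\circ_j\|_1\le3/\sqrt M\le\tau/32.$$

Some $j$ therefore satisfies

$$\mathrm{TV}(P_{a^j},K_{a^j})\ge\frac\tau{64}=\frac1{256\,e\sqrt q}\ge\frac1{700\sqrt q}.$$

This proves the lemma. ∎

### C.3 Proof of Theorem 5.1

Assume $1\le L\le N/(2\kappa^5)$. The upper bound follows from Lemma 5.1 and $\mathrm{dist}\le1$.

For the lower bound, take

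$$D=\Big\lfloor\frac{\log(N/(2L))}{5\log\kappa}\Big\rfloor\ge1,\qquad q=\max\{2,\lceil L/D\rceil\}\le2L.$$

Then $q\kappa^{5D}\le N$ and $qD\ge L$. Lemma 5.2 supplies a game with $|X_i|=4$, defect at most $e^{-L}$ and distance at least $1/(700\sqrt q)$. Finally, $q\le2\max\{1,L/D\}$, and $D$ is at least an absolute constant times $\log(N/L)$. This gives the stated bound. ∎
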